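# SEQUENTIAL SEARCH FOR AN OBJECT THAT ATTACKS THE SEARCHER: A SHARP DECIDABILITY THRESHOLD FOR COMMENSURABLE DATA

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A stationary object lies in one of $R$ cells with a known distribution $s$. An inspection of cell $i$ overlooks the object, if it is there, with probability $q(i)$. The Searcher survives an unsuccessful inspection of $i$ with probability $\beta_{ij}$, where $j$ is the location of the object. The numbers $s(i)$ are positive, and the $q(i)$ and $\beta_{ij}$ lie strictly between 0 and 1. Sweat found a rule maximizing the probability of discovery when $\beta_{ij}$ does not depend on $j$. We measure the dependence on $j$ by

$$\Theta=\sum_{i=1}^R\frac{\log(\max_j\beta_{ij}/\min_j\beta_{ij})}{\log(1/q(i))}.$$

If $\Theta<2$, optimal strategies inspect each cell with a limiting frequency independent of $s$. If the data are also rational and commensurable (the $q(i)$ and the ratios $\beta_{ij}/\beta_{ik}$ are integer powers of one rational number), an ultimately periodic optimal strategy can be computed. The constant 2 is best possible in both statements. For every $c>2$ there are fixed commensurable data with $\Theta\le c$ for which no algorithm, given a rational $s$, can always name an optimal first cell.

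**1. Introduction.** Sweat [13] studied a Searcher who may not survive the inspections he makes. Let $p(i)=1-q(i)$, and let $\beta_i$ be the probability of surviving an inspection of $i$. He proved that it is optimal to inspect a cell maximizing $p(i)s(i)/(1-\beta_i)$, where $s$ is the current conditional distribution. He expressly excluded the possibility that the object attacks the Searcher. This paper asks how much of an attack can be admitted before every exact solution is lost.

Hall [5] extended Sweat's problem to random overlook probabilities. Agnetis, Detti, Pranzo and Sodhi [1] and Lidbetter [7] studied scheduling and game versions with perfect detection, in which the risk depends only on the job or cell chosen. For search with costs, Matula [9] showed that ultimate periodicity is governed by whether the numbers $\log q(i)$ have rational ratios. Our commensurability condition reduces to his when there is no attack.

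Undecidability is known for general discounted partially observed problems (Madani, Hanks and Condon [8]). It is also known for robust decision processes with a fixed hidden transition law (Suilen and Pérez [12]). Those models have a state that moves under the control of the decision maker. Here nothing moves and only failures are observed. The effect of a history depends only on how often each cell has been inspected.

Our results are as follows.

(i) If $\Theta<2$, the inspection counts of an optimal strategy stay within a bounded distance of a ray that does not depend on $s$ (Theorem 1). For rational commensurable data, the value and an ultimately periodic optimal strategy are computable (Theorem 2).

(ii) For every $c>2$ there are rational commensurable data with $\Theta\le c$ for which finding an optimal first cell is undecidable, and for which limiting frequencies can fail to exist (Theorem 3). These data have $q(i)=q$ and

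$$\beta q^{c/R}\le\beta_{ij}\le\beta\qquad\text{for all } i,j. \tag{1}$$

Here $\beta$ is any prescribed rational discount, $q$ lies in any prescribed interval, and $R$ is as large as we please.

For $c<2$ the bounds (1) imply $\Theta<2$, so the threshold is 2 even among such nearly identical cells. An added risk of order $1/R$ per inspection is enough to exclude every computable substitute for Sweat's index. This concerns exact optimality, since truncating the horizon always gives nearly optimal strategies. We do not settle decidability at $\Theta=2$, or for incommensurable data with $\Theta<2$.

Several ideas are borrowed. The contraction in Section 3 is a discrete version of the one used by Harrison and Reiman [6] for reflection in an orthant. The races of Section 4 are essentially the Waterfall Model [2]. Gamarnik and Katz [4] simulated counter machines by related continuous dynamics, with no bound on the strength of the interaction. Section 5 uses Minsky's method of multiplying by transfers between two counters [10] and Conway's coding of a program by residue classes [3]. The new work is to carry out a universal computation with interaction arbitrarily close to the threshold, and to make that computation the optimal search.

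**2. Model.** We assume $s(i)>0$, $0<p(i)<1$ and $0<\beta_{ij}<1$, and put $\bar\beta=\max\beta_{ij}$. A strategy is a sequence $\chi=(i(1),i(2),\cdots)$ of cells, followed until the object is found or the Searcher is lost. Let $N_i(t)$ count the inspections of $i$ in the first $t$ trials. The *weight*

$$w_j(t)=s(j)\,q(j)^{N_j(t)}\prod_i\beta_{ij}^{N_i(t)}$$

is the probability that the object is in $j$ and the search is still in progress after $t$ trials. The payoff is

$$H(\chi,s)=\sum_{t\ge0}p(i(t+1))\,w_{i(t+1)}(t).$$

When $\beta_{ij}=\beta_i$, this is the payoff in [13].

Since $w_j(t)\le\bar\beta^{\,t}$, the payoff is continuous on the compact space of strategies and attains its maximum $V(s)$. The same formula defines $V$ for any positive vector of initial weights, and $V$ is nondecreasing and homogeneous of degree one. The part of an optimal strategy following trial $t$ is optimal for $w(t)$.

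We call the data $p,(\beta_{ij})$ *commensurable* if they are rational and, for some rational $\rho\in(0,1)$, every $q(i)$ and every $\beta_{ij}/\beta_{ik}$ is an integer power of $\rho$.

LEMMA 1. *Suppose an optimal strategy inspects $i$ on trial $t+1$.*

(i) $w_i(t)\ge(1-\bar\beta)(\min_k p(k))\max_jw_j(t)$.

(ii) *If $p(k)=p$ and $\beta(1-\varepsilon)\le\beta_{kj}\le\beta$ for all $k,j$, where $0<\beta,\varepsilon<1$, then*

$$w_i(t)\ge\left[1-\varepsilon(1-\beta)^{-3}\right]\max_jw_j(t).$$

PROOF. Write $w=w(t)$. Since $w(t+1)\le\bar\beta w$, we have $V(w)\le p(i)w_i+\bar\beta V(w)$. Also $V(w)\ge p(j)w_j$ for every $j$. This proves (i).

For (ii), restart at $w$ and normalize so that $\max_j w_j=1$. Let $H_0$ be the payoff with every $\beta_{kj}$ replaced by $\beta$. For every strategy,

$$0\le H_0-H\le p\varepsilon\sum_n n\beta^n\le p\varepsilon(1-\beta)^{-2}.$$

We may write

$$H_0=p\sum_n\beta^nr_n=p(1-\beta)\sum_n\beta^n(r_0+\cdots+r_n),$$

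where the $r_n$ are distinct terms of the array $(w_j(1-p)^k)_{j,k}$. The strategy $\chi_0$ that takes these terms in decreasing order maximizes every partial sum. For the given optimal strategy $\chi$ we have $r_0=w_i$ and $H(\chi)\ge H(\chi_0)$. Hence

$$p(1-\beta)(1-w_i)\le H_0(\chi_0)-H_0(\chi)\le p\varepsilon(1-\beta)^{-2}.\qquad\square$$

**3. The solution when $\Theta<2$.**

THEOREM 1. *Let $\Theta<2$. There is a probability vector $f$, depending only on $p$ and $(\beta_{ij})$, with the following property. For each $s$, the differences $N_i(t)-tf_i$ are bounded, uniformly over $t$ and over all optimal strategies.*

PROOF. Put

$$a_i=-\log q(i),\qquad m_i=(\max_j\beta_{ij}\cdot\min_j\beta_{ij})^{1/2},$$

and define the matrix $S$ by $\beta_{ij}=m_ie^{-a_iS_{ij}}$. Then $\sum_i\max_j|S_{ij}|=\kappa$, where $\kappa=\Theta/2<1$. Thus $\|yS\|\le\kappa\|y\|$ for row vectors in the maximum norm. Given an optimal strategy, let

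$$y_i(t)=a_iN_i(t),\qquad x(t)=y(t)+y(t)S,$$

$$\mu(t)=\min_jx_j(t),\qquad h(t)=\max_{0\le u\le t}\mu(u)\ge0.$$

We have $w_j(t)=s(j)e^{-x_j(t)}\prod_i m_i^{N_i(t)}$. By Lemma 1(i), therefore,

$$x_{i(t+1)}(t)\le\mu(t)+K_0,\tag{2}$$

where $K_0=-\log[(1-\bar\beta)\min_kp(k)\min_ks(k)]$. Put

$$K_1=\frac{K_0+\max_ia_i}{1-\kappa},\qquad K_2=\frac{K_1}{1-\kappa}.$$

We first show that

$$\mu(t)\ge h(t)-K_1.\tag{3}$$

Choose $u\le t$ with $\mu(u)=h(t)$. We may suppose $u<t$. Let $j$ maximize $y_j(t)-y_j(u)$, and call the maximum $d$. Let $v+1\le t$ be the last trial on which $j$ is inspected, so that $v\ge u$. By (2),

$$h(t)+K_0\ge x_j(v)\ge x_j(u)+(d-a_j)-\kappa d\ge h(t)+(1-\kappa)d-a_j.$$

Hence $d\le K_1$. Since $\mu(t)\ge\mu(u)-\kappa d$, (3) follows.

The map $z\mapsto(\mathbf 1-zS)^+$, with positive parts taken coordinatewise, is a contraction. Let $z$ be its fixed point, which is nonnegative and nonzero. Put $D(t)=y(t)-h(t)z$. By (3),

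$$y_j(t)\ge h(t)\,[1-(zS)_j]-\kappa\|D(t)\|-K_1.$$

Since also $y_j(t)\ge0$, we get $D_j(t)\ge-\kappa\|D(t)\|-K_1$.

For an upper bound, note that $D_j(t)\le0$ if $j$ has not been inspected. Otherwise let $v+1\le t$ be its last inspection. By (2),

$$y_j(t)=y_j(v)+a_j\le h(v)\,[1-(zS)_j]+\kappa\|D(v)\|+K_0+a_j\le h(t)z_j+\kappa\|D(v)\|+K_1.$$

The two bounds give $\max_{u\le t}\|D(u)\|\le\kappa\max_{u\le t}\|D(u)\|+K_1$. Therefore

$$\|y(t)-h(t)z\|\le K_2\qquad\text{for all }t.\tag{4}$$

Since $\sum_iy_i(t)/a_i=t$, the theorem holds with $f_i$ proportional to $z_i/a_i$. $\square$

THEOREM 2. *There is an algorithm which, given commensurable data with $\Theta<2$, the number $\rho$, and a rational $s$, computes an ultimately periodic optimal strategy and the value $V(s)$. The value is rational.*

PROOF. We keep the preceding notation. The matrix $S$ is now rational. On its support, $z$ solves a linear system whose matrix is a principal submatrix of $I+S$. Every such submatrix is invertible because $\kappa<1$. So $z$ is rational and can be found by trying all supports.

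Put $\sigma_j=z_j+(zS)_j-1\ge0$. The set $J=\{j:\sigma_j=0\}$ contains the support of $z$. By (4),

$$|x_j(t)-(1+\sigma_j)h(t)|\le2K_2.\tag{5}$$

By (2) and (5), cell $j$ can be inspected on trial $t+1$ only if $\sigma_jh(t)\le K_0+2K_2$. By (4),

$$h(t)\sum_iz_i\ge t\min_i a_i-RK_2.$$

We can therefore compute a $t_0$ after which every optimal strategy uses only cells of $J$.

For $j,k\in J$, the ratio $w_j(t)/w_k(t)$ is $s(j)/s(k)$ times an integer power of $\rho$. By (5) this power lies between $e^{-4K_2}$ and $e^{4K_2}$. Thus, along every optimal strategy, the vector $(w_j(t))_{j\in J}$, normalized to have sum one, stays in a computable finite set $\Omega$.

Form a graph on $\Omega$ whose arcs are the inspections in $J$ that lead from $\Omega$ into $\Omega$. Delete the vertices from which no infinite path starts. An inspection of $i$ at $\omega$ earns $p(i)\omega_i$. It discounts the future by the sum of the updated coordinates, which is at most $\bar\beta$. This finite discounted problem has an optimal stationary policy. Replacing the part of an optimal strategy after trial $t_0$ by that policy cannot lower the payoff.

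Some optimal strategy therefore has preperiod at most $t_0+|\Omega|$ and period at most $|\Omega|$. There are finitely many such sequences. The payoff of each is a finite sum of rational numbers and geometric series with rational terms, so they can be compared exactly. $\square$

Theorem 1 already fails at $\Theta=2$. Take $R=2$, $s=(\frac12,\frac12)$, $q(1)=q(2)=q$, $\beta_{11}=\beta_{22}=\beta$ and $\beta_{12}=\beta_{21}=\beta q$. Either inspection multiplies both weights by $\beta q$, so every strategy is optimal. We shall use a small excess of $\Theta$ over 2 to steer this free choice.

**4. Search problems that imitate a race.** A *race* consists of a finite set of letters and, for each letter $b$, an affine form with rational coefficients

$$X_b(n)=X_b(0)+\sum_an_aG_{ab}.$$

Here $n$ is an integer vector of counts, one for each letter. *Playing* $a$ adds one to $n_a$. A *run* from $n^0$ is an infinite sequence of plays, starting at $n^0$, in which each letter played has the least form at that moment. This least value is the *score* of the play.

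For a rational $\Lambda>0$, put

$$F_{ab}=1-\frac{G_{aa}-G_{ab}}{\Lambda}\quad(a\ne b),\qquad\theta_a=\max_{b\ne a}F_{ab}.$$

We assume that

$$F_{ab}>0\ \text{ for all }a\ne b,\qquad\sum_a\theta_a<c.\tag{6}$$

Choose a positive integer $\ell$ for which all the numbers $\ell_a=\ell\theta_a$ are integers. Give each letter $a$ a block of $\ell_a$ cells, so that $R<c\ell$. For $i$ in block $a$ and $j$ in block $b$, put $E_{ij}=F_{ab}/\ell_a$ if $a\ne b$, and $E_{ij}=0$ if $a=b$. Define

$$p(i)=p=1-q,\qquad\beta_{ij}=\beta q^{E_{ij}},\qquad s(j)\propto q^{X_b(n^0)/\Lambda}.\tag{7}$$

Since $0\le E_{ij}\le1/\ell\le c/R$, these data satisfy (1), and so $\Theta\le c$. A *sweep* of $a$ inspects every cell of block $a$ once, in any order.

LEMMA 2. *Assume* (6), *and fix $\eta\in(0,\frac12)$. For all sufficiently large $\ell$ as above, all $\beta,q\in[\eta,1-\eta]$ and all $n^0$, the problem* (7) *has the following properties.*

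(i) *Every optimal strategy is a succession of sweeps whose letters form a run from $n^0$.*

(ii) *Suppose that two runs from $n^0$, in each of their first $k$ plays, have equal scores and use letters with equal values of $\theta_a$ and of $G_{aa}$. If play $k+1$ has a smaller score in the second run, no optimal strategy follows the first.*

PROOF. Up to a common constant factor, $w_j(t)=\beta^tq^{x_j(t)}$. For $j$ in block $b$ the *exponent* is

$$x_j(t)=X_b(n^0)/\Lambda+N_j(t)+\sum_iN_i(t)E_{ij}.$$

Exponents never decrease. A sweep of $a$ adds 1 to the exponents in block $a$ and $F_{ab}$ to those in block $b\neq a$. So, after sweeps taking the counts from $n^0$ to $n$, every cell of block $b$ has exponent

$$X_b(n)/\Lambda+\sum_a(n_a-n^0_a)(1-G_{aa}/\Lambda).\tag{8}$$

If at that time the cells of block $a$ have weight $w$, a sweep of $a$ earns

$$pw(1-\beta^{\ell_a})/(1-\beta).\tag{9}$$

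If $w$ is the largest weight, the $(k+1)$th subsequent trial earns at most $pw\beta^k$. In that case no continuation earns more than $pw/(1-\beta)$.

Let $F_0=\min(1,\min F_{ab})$. Choose $0<\gamma\le F_0/2$ so that any two unequal numbers of the form $X_b(n)/\Lambda$ differ by at least $\gamma$. This is possible because the coefficients are rational. For large $\ell$, uniformly in $\beta,q\in[\eta,1-\eta]$ and in $a$,

$$\frac{1-q^{1/\ell}}{(1-\beta)^3}<1-q^\gamma,\qquad \beta^{\ell_a/2}<(1-\beta)(1-q^{F_0/\ell_a}),\qquad q^\gamma<1-\beta^{\ell_a}.\tag{10}$$

By the first inequality and Lemma 1(ii), an optimal strategy never inspects a cell whose exponent exceeds the least exponent by $\gamma$ or more.

To prove (i), suppose an optimal strategy has so far made complete sweeps. By (8) its next cell belongs to a block $a$ with least form. Let $w$ be the weight of that cell. Suppose the strategy goes on to inspect $k$ distinct cells of this block, $1\le k<\ell_a$, and then inspects a cell other than one of the remaining ones. The remaining cells still have the least exponent, and every other exponent exceeds theirs by at least $kF_0/\ell_a$.

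If $k\ge\ell_a/2$, the excess is at least $\gamma$, which has been excluded. If $k<\ell_a/2$, the payoff from the start of this sweep onward is at most

$$pw\left[\frac1{1-\beta}-\beta^k(1-q^{F_0/\ell_a})\right].$$

By the second inequality in (10), this is less than (9), contradicting optimality. Hence the sweep is completed, and (i) follows by induction.

In (ii), the first $k$ sweeps of the two runs take equal times and, by (8) and (9), earn equal amounts. They also produce the same value of the sum in (8). Let $w$ be the largest weight after these sweeps in the second run. In the first run the largest weight is at most $wq^\gamma$, so the remaining payoff is at most $pwq^\gamma/(1-\beta)$. By the third inequality in (10), the next sweep of the second run alone earns more. $\square$

**5. An example with $\Theta$ near 2.**

THEOREM 3. *Let $c>2$, let $\beta\in(0,1)$ be rational, and let a nonempty open subinterval of $(0,1)$ be given. For arbitrarily large $R$, there are a number $q$ in that interval and commensurable data with $q(i)=q$ satisfying* (1), *and hence $\Theta\le c$, such that:*

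(i) *No algorithm, given a positive rational distribution $s$, always returns a cell with which some optimal strategy begins.*

(ii) *For some positive rational $s$, no optimal strategy has convergent frequencies $N(t)/t$. In particular, none is ultimately periodic.*

We construct a race that computes, and then apply Lemma 2.

*The machine.* Every partial recursive function is computed by a counter machine [10]. Such a machine has finitely many states and finitely many nonnegative counters, which it can increase, decrease and test for zero. There are also two disjoint recursively enumerable sets such that no recursive set contains one and is disjoint from the other [11]. Consequently there is a counter machine, with terminal states 0 and 1 distinct from its initial state, whose sets $\mathcal A_0,\mathcal A_1$ of inputs leading to those states cannot be separated by any algorithm. We regard a terminal configuration as its own successor.

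Assign distinct primes to the states and the counters, and let $P$ be their product. A *code* of a configuration is a product of three factors:

- the prime of its state;
- the primes of the counters, raised to their contents;
- any positive integer prime to $P$.

The residue $r\in\{1,\cdots,P\}$ of a code $m$ modulo $P$ determines the state and which counters vanish. So there are positive rationals $\alpha_r$ such that $\alpha_rm$ is a code of the next configuration. For unused residues choose $\alpha_r$ arbitrarily.

We may multiply $\alpha_r$ by any positive integer congruent to 1 modulo $P$. The resulting values form an arithmetic progression, so for a large integer $K\ge2$ we can arrange that

$$K^2<\alpha_r<2K^2-K\qquad\text{for all }r.$$

Then $\xi_r=(\alpha_r-K^2)/(\alpha_r-K)$ lies in $(0,\frac12)$, and $\alpha_r=K(K-\xi_r)/(1-\xi_r)$.

*The constants.* Choose positive integers $g$, $M$ and $Q$, in that order, as follows.

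1. Take $g\ge2$ so that $Z=(K-1)g$ satisfies $(2K+1)/Z<c-2$.

2. Take $M$ so that every $h_r=2M\xi_r/(K+1)$ is an integer and
$$(K+1)h_r+g<M.\tag{11}$$
This is possible because $\xi_r<\frac12$. Put $D_r=2M-(K+1)h_r$ and $U_r=2KM-(K+1)h_r$. Then $\alpha_r=KU_r/D_r$.

3. Take $Q>2g(Z+1)$ divisible by $K+1$, by $2M$ and by every $D_r$. Put $Y=PQ$.

*The race.* The letters are $A,B,L,T_0,T_1$, the *clock letters* $C_1,\cdots,C_Y$, and the *wall letters* $W_0,W_1,\cdots,W_P,O_0,O_1$. Define

$$u=Kn_A-n_B+Zn_L-g,\qquad v=Kn_B-n_A+Zn_{W_0},$$

$$\tau=n_A+n_B+2gn_L,\qquad\nu=\sum_kn_{C_k},$$

$$J_r=n_{W_r}-n_{W_0},\qquad J=\sum_{r=1}^PJ_r,\qquad d=n_{W_0}+J-n_L.$$

Observe that

$$u+v+g=(K-1)\tau\qquad\text{whenever }n_L=n_{W_0}.\tag{12}$$

Informally, $A$ and $B$ move a point back and forth between the walls $u=0$ and $v=0$. The letter $W_r$ records the residue of the current code, and $d$ records the direction of travel. One round trip multiplies the code by $\alpha_r$.

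The clock is *in order* if its counts are those produced by the first $\nu$ terms of the cyclic sequence $C_1,\cdots,C_Y,C_1,\cdots$. When it is in order, any function $\psi(\nu)$ of period $Y$ equals the affine form

$$\psi(0)+\sum_{k=1}^Y[\psi(k)-\psi(k-1)]\,n_{C_k}.$$

We represent the following functions in this way.

- $\varphi$ is the residue of $M-1-\nu$ modulo $2M$, taken in $\{0,\cdots,2M-1\}$.
- For $1\le r\le P$, $I_r$ is 1 if $\lceil\nu/Q\rceil\equiv r\pmod P$, and 0 otherwise. We put $I_0=0$.
- For $e=0,1$, $I_e^*$ is 1 if $\lceil\nu/Q\rceil$ is divisible by the prime of terminal state $e$, and 0 otherwise.

With a small rational $\delta>0$, the forms of the race are

$$
\begin{aligned}
X_A&=0,\\
X_B&=\delta\Big[2M(1-d)+\sum_{r=1}^Ph_rJ_r-\varphi-\tfrac12\Big],\\
X_L&=(u-\tfrac12)/(Z+1),\\
X_{C_k}&=n_{C_k}+(k-\tau-\tfrac12)/Y,\\
X_{W_r}&=n_{W_r}+(Kn_B-n_A)/Z+\delta\,[5+10J-10I_r],\\
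X_{O_e}&=n_{O_e}+(Kn_B-n_A)/Z+\delta\,[4-2I_e^*-n_{T_e}],\\
X_{T_e}&=n_{T_e}+\delta\,[12(n_{T_0}+n_{T_1})-6].
\end{aligned}
$$

We verify (6). At $\delta=0$, the differences $G_{aa}-G_{ab}$ with $b\ne a$ satisfy:

- they lie in $[-K/Z,\,1/Z]$ for $a=A$ and $a=B$;
- they lie in $[1-1/Z,\,1]$ for $a=L$, because $2g/Y<1/(Z+1)$;
- they equal 1 for every other $a$.

Thus at $\delta=0$ and $\Lambda=1$ all $F_{ab}$ are nonnegative, and

$$\sum_a\theta_a\le2+(2K+1)/Z<c.$$

Fix a rational $\Lambda$ slightly greater than 1. Then (6) holds at $\delta=0$, and by continuity it holds for all small $\delta$.

The bracketed expressions are bounded on the set of vectors for which the clock is in order, $n_{T_0},n_{T_1}\in\{0,1\}$, and the counts of $L,W_0,\cdots,W_P$ differ pairwise by at most one. Fix $\delta$ so small that (6) holds and every term $\delta[\cdots]$ has absolute value less than $1/(4Y)$ on this set. All vectors met below belong to the set.

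When the clock is in order, its next letter in cyclic order has the form $(\nu+\frac12-\tau)/Y$, and every other clock letter has a larger form. So the clock stays in order along a run. Also, since $X_A=0$, a letter with positive form is never played.

A *checkpoint for $m$* is a vector satisfying the following conditions:

- the clock is in order, $\nu=\tau=Qm$, and $v=0$;
- $L$ and all the wall letters have the same count;
- $\{n_{T_0},n_{T_1}\}=\{0,1\}$.

LEMMA 3. *Let $m$ be a code with residue $r$, and let $m'=\alpha_rm$. From a checkpoint for $m$, every run reaches a checkpoint for $m'$. On the way, $L$ and each wall letter are played exactly once, $L$ being played when $u=0$.*

*The wall letters other than $W_r$ are played consecutively, in a stretch called the catch-up. During the catch-up $\lceil\nu/Q\rceil=m'$, and its first play has score*

$$-1/Z+\delta\min_{e}\,[4-2I_e^*-n_{T_e}].\tag{13}$$

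*At every play outside the catch-up, $n_{O_e}+(Kn_B-n_A)/Z\ge0$ for $e=0,1$.*

PROOF. The forms of $T_0$ and $T_1$ are positive throughout. Write $h,D,U$ for $h_r,D_r,U_r$.

(a) *Reading the residue.* At the checkpoint $J=d=0$, and $u=(K-1)Qm-g>0$ by (12). The only negative form is $X_{W_r}=-5\delta$. So $W_r$ is played, after which $J_r=J=d=1$.

(b) *The outward trip.* As long as $v\ge0$ and $u>0$, the forms of $L$ and of all wall letters are positive. When $\nu=\tau$ the clock forms are positive too, and $X_B=\delta(h-\varphi-\frac12)$. Then $A$ is played if $\nu$ modulo $2M$ lies between $M-h$ and $M-1$, and $B$ is played otherwise. After either play the next clock letter has form $-1/(2Y)$, and playing it restores $\nu=\tau$.

Since $2M$ divides $Q$, the plays of $A$ and $B$ therefore repeat the pattern

$$B^{M-h}A^hB^M.$$

Each repetition lowers $u$ by $D$ and raises $v$ by $U$. By (11), $K(M-h)>h$, so $v$ stays nonnegative.

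Put $k=(K-1)Qm/D$, a positive integer. Each of the first $k$ repetitions begins with $u\ge D-g$. After its first group of $B$'s, therefore,

$$u\ge D-g-(M-h)=M-Kh-g>0.$$

The $k$th repetition, if completed, would end with $u=-g$. Since $g<M$, $u$ first vanishes in the last group of $B$'s of that repetition, $g$ plays before its end. At that moment $v=kU-Kg$.

Now $X_L=-1/(2Z+2)<-1/(2Y)$, so $L$ is played. This gives $u=Z$ and $d=0$. Clock letters follow until $\nu=\tau$.

(c) *The return.* With $d=0$ we have $X_B>0$. So $A$ alternates with clock letters, $u$ increases, and $v$ falls by one with each $A$. This continues until a play of $A$ makes $v=-1$, at which time $\nu=\tau-1$.

The wall letters other than $W_r$ now have forms within $1/(4Y)$ of $-1/Z$. Every other form is at least $-1/(2Y)$. Since $Y>Z$, these wall letters are all played before any other letter. Each is played only once, because its form then comes within $1/(4Y)$ of $1-1/Z$. This is the catch-up. At its first play $J=1$, so the brackets of the letters $W$ are at least 5, while those of $O_0$ and $O_1$ are at most 4. This proves (13).

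(d) *Reaching the checkpoint.* Now $L$ and all wall letters again have equal counts, $J=d=0$, and $v=Z-1$. The wall forms are positive while $v\ge1$. So clock letters again alternate with $A$, and $v=0$ after $Z-1$ further plays of $A$. The pending clock letter has form $-1/(2Y)$, less than every wall form, and is played next.

The number of plays of $A$ since $L$ is $kU-Kg+Z=kU-g$. Hence

$$u=Z+K(kU-g)=KkU-g=(K-1)Qm'-g.$$

By (12), $\nu=\tau=Qm'$, so this is a checkpoint for $m'$. During the catch-up $\nu$ was $Qm'-Z$, and $Z<Q$, so $\lceil\nu/Q\rceil=m'$ there.

Finally, outside the catch-up $O_0$ and $O_1$ have the same count as $W_0$, and $v\ge0$. This gives the last assertion. $\square$

PROOF OF THEOREM 3. Given an input to the machine, compute a code $m$ of the initial configuration. Define $n^0$ by

$$n_B=Qm/(K+1),\qquad n_A=Kn_B,$$

with the clock in order at $\nu=Qm$ and all other counts zero. The least forms are $X_{T_0}=X_{T_1}=-6\delta$. A run therefore begins with either $T_0$ or $T_1$, and is then at a checkpoint for $m$. By Lemma 3 its successive checkpoints code the successive configurations of the machine.

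Choose $\eta$ so that $(\eta,1-\eta)$ contains $\beta$ and meets the given interval. Take $\ell$ as in Lemma 2; it may be arbitrarily large. The exponents $E_{ij}$ and $X_b(n^0)/\Lambda$ have a common denominator $N^*$ independent of the input. Choose a rational $\rho\in(0,1)$ such that $q=\rho^{N^*}$ lies in the given interval and in $(\eta,1-\eta)$. Then the data (7) are commensurable and satisfy (1). Only $s$ depends on the input, and $s$ is rational and computable from it.

To prove (i), let the input belong to $\mathcal A_e$, and consider any run beginning with $T_{1-e}$. Call the catch-up just before the first checkpoint with a terminal code the *decisive* one. In all plays preceding it, interchange $T_0$ with $T_1$ and $O_0$ with $O_1$. We claim that the result is the beginning of a run, with the same scores.

The counts of these four letters occur only in the forms of these four letters, so all other forms are unchanged. The first play has score $-6\delta$ in both sequences, and afterwards the forms of $T_0,T_1$ are positive in both. Outside the catch-ups the forms of $O_0,O_1$ are positive in both sequences, by the last assertion of Lemma 3. In the catch-ups before the decisive one, $I_0^*=I_1^*=0$, so those two forms are merely interchanged. This proves the claim.

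Interchanged letters have equal values of $\theta_a$ and $G_{aa}$, by the symmetry of the coefficients. At the decisive catch-up $I_e^*=1$ and $I_{1-e}^*=0$. By (13), its first play has score $-1/Z+2\delta$ in the original run and $-1/Z+\delta$ in the new one. Lemma 2(ii) shows that no optimal strategy follows the original run.

By Lemma 2(i), every optimal strategy therefore begins in the block of $T_e$. An algorithm returning an optimal first cell would separate $\mathcal A_0$ from $\mathcal A_1$, which is impossible.

To prove (ii), take any input and any optimal strategy. By Lemma 2(i) it follows a run. Each passage between checkpoints multiplies $\tau$ by more than $K^2$ and plays $L$ and each wall letter once. The counts of these letters are thus $O(\log\tau)$.

At the checkpoints $v=0$, so $n_A/n_B\to K$ along them. At the plays of $L$ we have $u=0$, so $n_A/n_B\to1/K$ along those. Since $\nu\le\tau$, the total number of trials is $O(n_A+n_B)$. If the frequencies of a cell in block $A$ and a cell in block $B$ both converged, their limits could not both be zero. Then $n_A/n_B$ would have a limit in $[0,\infty]$, a contradiction. $\square$
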